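\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hB}{\widehat{\beta}_{\rm OLS}}
\newcommand{\tB}{\widetilde{\beta}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\bf The Core-Elements Error Bound \\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The core-elements estimator of Li, Yu, Li and Meng speeds up least squares by replacing $X^\top$ in the normal equations with the transpose of a sparser matrix $X^*$. Their main theorem says that the residual sum of squares is within a factor $1+\epsilon$ of the optimum when $\|X-X^*\|_2/\|X\|_2$ is small enough. Its proof compares two hat matrices by means of a Neumann series. We prove the theorem by completing one square. The argument needs no estimate of an inverse matrix, no projection, and no orthogonality property of the least squares residual. It also weakens the hypothesis to $\|X-X^*\|_2/\|X\|_2\le\kappa^{-1}(X)\{\epsilon/(1+\epsilon)\}^{1/2}$, where $\kappa(X)$ is the condition number. An example shows that this threshold is exact for the core-elements algorithm.
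\end{abstract}

\noindent{\it Keywords:} Element-wise sampling, Least squares, Quasi-optimality, Relative error.

\section{Introduction}\label{sec:intro}

In many large regression problems, a small share of the entries of the predictor matrix carries most of its mass. Gene expression counts and word frequencies are familiar examples. A subsample made of whole rows then spends much of its budget on entries that are zero or nearly so.

For such data, \citet{li2024core} proposed to select entries instead of rows. Their core-elements method keeps the entries of largest magnitude in each column, and it has since been carried over to additive models \citep{li2024additive} and to alternating least squares \citep{xue2025}. Its main guarantee \citep[Theorem~2]{li2024core} is a $(1+\epsilon)$-relative error bound for the residual sum of squares. The original proof goes through the perturbation of an inverse Gram matrix. As a result, for small $\epsilon$ the permitted sparsification error decays like the fourth power of the condition number, and it shrinks further as the linear model fits better.

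This paper gives a shorter proof, which also removes these losses. It contains the following results.
\begin{enumerate}[(1)]
\item We obtain the theorem at full strength from one completed square. The same computation shows that the estimator is well defined. No earlier result is invoked.
\item We show that the weaker hypothesis delivered by this proof is the best possible one in terms of the parameters of the original theorem.
\end{enumerate}

Section~\ref{sec:background} recalls the theorem and compares the earlier arguments with ours. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} comments on their scope. All proofs are in the supplementary material at the end, where Sections~\ref{pf:lemma} and~\ref{pf:theorem} make up the entire proof of the theorem.

\section{Background}\label{sec:background}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the spectral norm. The response is $y\in\RR^n$, and the predictor matrix $X\in\RR^{n\times p}$ has full column rank, as in \citet{li2024core}. We write $\sigma_{\min}(X)>0$ for its smallest singular value and $\kappa(X)=\|X\|_2/\sigma_{\min}(X)$ for its condition number. The ordinary least squares (OLS) estimator $\hB$ is the minimizer of $\|y-Xb\|^2$ over $b\in\RR^p$.

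\subsection{Core-Elements for Least Squares Estimation}

Given a positive integer $r$, the core-elements algorithm forms $X^*\in\RR^{n\times p}$ by retaining $r$ entries of largest absolute value in every column of $X$ and setting the others to zero. Its output is
\begin{equation}\label{eq:estimator}
\tB=(X^{*\top}X)^{-1}X^{*\top}y.
\end{equation}
Theorem~2 of \citet{li2024core} asserts the following. If $\epsilon>0$ and $\|X-X^*\|_2\le\epsilon'\|X\|_2$, where
\begin{equation}\label{eq:old}
0<\epsilon'\le\frac{1}{\kappa^2(X)}\left[1+\frac{\{\kappa^2(X)+1\}\|y\|}{\epsilon^{1/2}\|y-X\hB\|}\right]^{-1},
\end{equation}
then
\begin{equation}\label{eq:goal}
\|y-X\hB\|^2\le\|y-X\tB\|^2\le(1+\epsilon)\|y-X\hB\|^2.
\end{equation}

\subsection{Earlier Arguments for Relative Error Bounds}

Three lines of argument bear on \eqref{eq:goal}; see Table~\ref{tab:comparison}. The first is the original proof, which is the only one we know that was written for this theorem. It uses the orthogonality of the OLS residual to reduce \eqref{eq:goal} to a bound on $\|X\tB-X\hB\|$, a step familiar from the analysis of row sketches \citep[Lemma~1]{drineas2011}. It then estimates the spectral norm of
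\[
X(X^\top X)^{-1}X^\top-X(X^{*\top}X)^{-1}X^{*\top}.
\]
This requires splitting the matrix into two terms, applying the formula for a difference of inverses, and expanding $(X^{*\top}X)^{-1}$ in a Neumann series. After the ratio of the series has been bounded, \eqref{eq:old} is found by solving a rational inequality for $\epsilon'$.

The second is the theory of oblique projections. If $W$ projects onto the range of $X$ along the null space of $X^{*\top}$, then $\|y-Wy\|\le\sec(\theta)\|y-X\hB\|$, where $\theta$ is the largest principal angle between the ranges of $X$ and $X^*$ \citep{unser1994}. \citet[Corollary~3.5]{adcock2013} derive this bound and its sharpness from the identity $\|I-W\|_2=\|W\|_2=\sec(\theta)$; on that identity, see \citet{xu2003} and \citet{szyld2006}. Bounds on $\theta$ belong to classical perturbation theory \citep{wedin1973}, and our condition \eqref{eq:relative} below is a version of the $\delta$-proximality used for Petrov--Galerkin methods \citep[see][]{dahmen2014}. It implies $\sin(\theta)\le\delta$, so Lemma~\ref{lem:square} can also be deduced from this theory. We therefore make no claim that the inequality in the lemma is new.

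The third, and the closest to ours, is due to \citet[Theorem~3.7]{jia2026}. They obtain the factor $(1-\delta^2)^{-1}$ for row sketches that embed the span of $X$ and $y$ with distortion $\delta$. Using the normal equations of both the full and the sketched problem, they bound the difference of the two residuals by the Cauchy--Schwarz inequality. They then eliminate that difference by the Pythagorean theorem. Their statement does not concern core-elements, but their proof can be adapted to it. It already contains an idea on which we rely, namely to measure the excess loss against the residual of the \emph{approximate} solution. Our saving over such an adaptation is smaller than our saving over the original proof: we dispense with the full normal equations, the orthogonal decomposition, and the intermediate bound on the difference of residuals.

\begin{table}[t]
\centering
\footnotesize
\caption{Ingredients of four arguments for a relative error bound.}
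\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Argument and setting & Intermediate estimate & Tools \\
\midrule
\citet{li2024core}, & Difference of & OLS orthogonality, difference \\
core-elements & hat matrices & of inverses, Neumann series \\[3pt]
\citet{adcock2013}, & Norm of a projector & Subspace angles, \\
oblique projections & & $\|I-W\|_2=\|W\|_2=\sec(\theta)$ \\[3pt]
\citet{jia2026}, & Difference of & OLS orthogonality, \\
row sketches & residuals & Cauchy--Schwarz inequality \\[3pt]
This paper, & None & One completed square \\
core-elements & & \\
\bottomrule
\end{tabular}
\end{table}

\section{The Error Bound}\label{sec:main}

We first rewrite the estimator as an equation for its residual, which lets us compare it with an arbitrary coefficient vector. The theorem is the comparison with $\hB$. Except in Remark~\ref{rem:sharp}, $X^*$ may be any $n\times p$ matrix.

\subsection{Problem Setup}

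Let $L=X-X^*$ be the discarded part of $X$. In place of the formula \eqref{eq:estimator}, we work with the estimating equation
\begin{equation}\label{eq:estimating}
X^{*\top}(y-X\tB)=0.
\end{equation}
In terms of the residual $u=y-X\tB$, it says that $u^\top X=u^\top L$. Hence, when the loss is expanded around $\tB$, the linear term involves only the small matrix $L$, while the quadratic term involves all of $X$. Absorbing the linear term into a square, as one does in a standard energy estimate, gives the next lemma.

\begin{lemma}\label{lem:square}
Suppose that $0<\delta<1$ and
\begin{equation}\label{eq:relative}
\|Lv\|\le\delta\|Xv\|\quad\text{for all }v\in\RR^p.
\end{equation}
Then $X^{*\top}X$ is invertible, and for all $y\in\RR^n$ and $b\in\RR^p$,
\begin{equation}\label{eq:lemma}
(1-\delta^2)\|y-X\tB\|^2\le\|y-Xb\|^2.
\end{equation}
\end{lemma}

\subsection{Theoretical Properties}

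Choosing $\delta$ so that $(1-\delta^2)^{-1}=1+\epsilon$ gives the main result.

\begin{theorem}\label{th:main}
Let $\epsilon>0$, and suppose that $\|X-X^*\|_2\le\epsilon'\|X\|_2$ with
\begin{equation}\label{eq:new}
0<\epsilon'\le\frac{1}{\kappa(X)}\left(\frac{\epsilon}{1+\epsilon}\right)^{1/2}.
\end{equation}
Then $X^{*\top}X$ is invertible and \eqref{eq:goal} holds for every $y\in\RR^n$. Moreover, \eqref{eq:old} implies \eqref{eq:new}, so Theorem~2 of \citet{li2024core} follows.
\end{theorem}

Condition \eqref{eq:new} does not involve the response. In particular, it covers an exact fit, for which \eqref{eq:old} is undefined. When the fit is not exact, put $\rho=\|y\|/\|y-X\hB\|\ge1$. As $\epsilon\to0$, the ratio of the threshold in \eqref{eq:new} to that in \eqref{eq:old} tends to $\kappa(X)\{\kappa^2(X)+1\}\rho$. The following remark shows that no threshold depending only on $\epsilon$, $\kappa(X)$ and $\rho$ can be larger than ours, even if $X^*$ must come from the core-elements algorithm.

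\begin{remark}\label{rem:sharp}
Let $\epsilon>0$, $K\ge1$, $R\ge1$ and $\epsilon'>K^{-1}\{\epsilon/(1+\epsilon)\}^{1/2}$. There are centered data $(X,y)$ with $p=2$, $\kappa(X)=K$ and $\rho=R$ that have the following property. The core-elements matrix for $r=2$ satisfies $\|X-X^*\|_2\le\epsilon'\|X\|_2$ and $X^{*\top}X$ is invertible, but the upper bound in \eqref{eq:goal} fails.
\end{remark}

Because the proof uses no optimality condition for the competitor $b$, it also tolerates a convex penalty.

\begin{remark}\label{rem:penalty}
Under the hypotheses of Theorem~\ref{th:main}, let $g:\RR^p\to[0,\infty)$ be convex and put $F(b)=\|y-Xb\|^2+2g(b)$. If $X^{*\top}(y-X\tB_g)$ is a subgradient of $g$ at a point $\tB_g$, then $F(\tB_g)\le(1+\epsilon)F(b)$ for all $b\in\RR^p$.
\end{remark}

For $g(b)=b^\top\Omega b/2$ with $\Omega$ symmetric and positive semi-definite, the condition on $\tB_g$ reads $(X^{*\top}X+\Omega)\tB_g=X^{*\top}y$. This is the form of the estimators in \citet{li2024additive} and \citet{xue2025}. Remark~\ref{rem:penalty} concerns the penalized objective, so it differs from the bound of \citet{xue2025}, which concerns the residual term alone.

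\section{Discussion}\label{sec:discussion}

The core-elements error bound rests on two facts: $X$ and $L$ have the same inner products with the fitted residual, and $L$ is small relative to $X$. Completing a square turns these facts into the bound, with the exact worst-case threshold. The rule for selecting entries matters only through the size of $L$.

Like the original theorem, ours is deterministic and requires the discarded part of $X$ to be small. It does not account for the good performance that \citet{li2024core} report on dense random designs when most entries are discarded. By Remark~\ref{rem:sharp}, such an account must use more about the data than $\epsilon'$, $\kappa(X)$ and $\rho$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Technical details}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:square}}\label{pf:lemma}

\begin{proof}
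Let $\tB$ be any solution of \eqref{eq:estimating}, and put $u=y-X\tB$ and $v=\tB-b$. Since $u^\top X=u^\top L$ and $\|Xv\|\ge\delta^{-1}\|Lv\|$,
\begin{align}
\|y-Xb\|^2=\|u+Xv\|^2
&\ge\|u\|^2+2u^\top Lv+\delta^{-2}\|Lv\|^2\nonumber\\
&=(1-\delta^2)\|u\|^2+\|\delta u+\delta^{-1}Lv\|^2.\label{eq:square}
\end{align}
Thus every solution satisfies \eqref{eq:lemma}. The case $y=0$, $b=0$ says that $X^{*\top}X\tB=0$ forces $X\tB=0$, and hence $\tB=0$. So $X^{*\top}X$ is invertible, and the solution of \eqref{eq:estimating} is \eqref{eq:estimator}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:theorem}

\begin{proof}
Put $\delta=\{\epsilon/(1+\epsilon)\}^{1/2}$, so that $(1-\delta^2)^{-1}=1+\epsilon$. By \eqref{eq:new}, every $v\in\RR^p$ satisfies
\[
\|Lv\|\le\epsilon'\|X\|_2\|v\|\le\delta\,\sigma_{\min}(X)\|v\|\le\delta\|Xv\|.
\]
Lemma~\ref{lem:square} with $b=\hB$ gives invertibility and the upper bound in \eqref{eq:goal}. The lower bound is the definition of $\hB$.

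Finally, $\kappa(X)\ge1$, and $\|y\|\ge\|y-X\hB\|$ by comparison with $b=0$. Hence \eqref{eq:old} gives
\[
\kappa(X)\,\epsilon'\le(1+\epsilon^{-1/2})^{-1}\le(1+\epsilon^{-1})^{-1/2}=\delta,
\]
which is \eqref{eq:new}.
\end{proof}

\subsection{Proof of Remark~\ref{rem:sharp}}

\begin{proof}
Choose $\delta$ with $\{\epsilon/(1+\epsilon)\}^{1/2}<\delta<\min(1,K\epsilon')$. Put $c=(1-\delta^2)^{1/2}$ and $t=(R^2-1)^{1/2}$, take an integer $m>\delta^2/c^2$, and let $n=2m+4$. Writing $0_k$ and $1_k$ for blocks of $k$ zeros and $k$ ones, define
\[
a=\frac{(1,-1,0_{2m+2})^\top}{2^{1/2}},\quad
z=\frac{(0_2,1,-1,0_{2m})^\top}{2^{1/2}},\quad
w=\frac{(0_4,1_m,-1_m)^\top}{(2m)^{1/2}}.
\]
These vectors are orthonormal and have mean zero. Set
\[
X=(ca+\delta w,\ Kz),\qquad y=cw-\delta a+tz.
\]
Then $X^\top X=\operatorname{diag}(1,K^2)$, so $\|X\|_2=\kappa(X)=K$. The unit vector $cw-\delta a$ is orthogonal to both columns of $X$, and $tz$ lies in their span. Therefore $\|y-X\hB\|=1$ and $\rho=(1+t^2)^{1/2}=R$.

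By the choice of $m$, the two non-zero entries of $ca$ exceed those of $\delta w$ in absolute value. The algorithm with $r=2$ thus selects $X^*=(ca,\ Kz)$, and $\|X-X^*\|_2=\delta<\epsilon'\|X\|_2$. We have $X^{*\top}X=\operatorname{diag}(c^2,K^2)$ and $X^{*\top}y=(-c\delta,\ Kt)^\top$. It follows that $\tB=(-\delta/c,\ t/K)^\top$ and
\[
y-X\tB=cw-\delta a+(\delta/c)(ca+\delta w)=w/c.
\]
Consequently, $\|y-X\tB\|^2=(1-\delta^2)^{-1}>1+\epsilon$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:penalty}}

\begin{proof}
Take $\delta$ as in Section~\ref{pf:theorem}, so that \eqref{eq:relative} holds, and put $u=y-X\tB_g$ and $v=\tB_g-b$. The subgradient inequality is $g(b)\ge g(\tB_g)-u^\top X^*v$. Adding twice this inequality to the expansion of $\|u+Xv\|^2$ and completing the square as in \eqref{eq:square}, we get
\[
F(b)\ge\|u\|^2+2u^\top Lv+\|Xv\|^2+2g(\tB_g)\ge(1-\delta^2)\|u\|^2+2g(\tB_g).
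\]
Since $g\ge0$, the right-hand side is at least $(1-\delta^2)F(\tB_g)=F(\tB_g)/(1+\epsilon)$.
\end{proof}

\end{document}
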